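# When a Scalar Alphabet and a Linear Filter Achieve the Gaussian Rate-Distortion Function at High Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study source codes whose decoder receives one scalar symbol per sample, subtracts a dither and applies a linear time-invariant filter. The source is stationary Gaussian, with a spectral density $S$ that is bounded, and bounded away from zero on some interval. We prove that the rate loss of the best such code tends to zero with the distortion if and only if $\int\log S=-\infty$. In that case Shannon's rate-distortion function is approached without entropy coding, and the rate-distortion function for source-uncorrelated distortions is approached with memoryless entropy coding. The encoder is a randomized noise-shaping loop with nonuniform levels, which decides on blocks whose length does not grow with the resolution. In particular, for a flat bandlimited source oversampled by any factor $\lambda>1$, $K$ levels give distortion $(1+o(1))\sigma^2K^{-2\lambda}$ as $K\to\infty$. This is impossible for $\lambda=1$.

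## I. Introduction

Let $X$ be a zero-mean stationary Gaussian source with power spectral density (PSD) $S$, and write $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$. Under mean squared error, its rate-distortion function (RDF), in nats, is given by reverse water-filling:

$$R(D_\theta)=\tfrac12\langle\log_+(S/\theta)\rangle,\qquad D_\theta=\langle\min(S,\theta)\rangle .\tag{1}$$

Requiring the error to be uncorrelated with the source raises it to [1]

$$R^\perp(D)=\min_{\langle S_Z\rangle\le D}\tfrac12\langle\log(1+S/S_Z)\rangle ,\tag{2}$$

where the integrand is zero on $\{S=0\}$.

Derpich, Østergaard and Quevedo [2] realized (2) by a noise-shaping loop around a white Gaussian noise channel. Zamir, Kochman and Erez [3] did the same for (1) by prediction. When the channel is replaced by a dithered scalar quantizer, the decoder consists only of a memoryless entropy decoder, a dither subtraction and a linear time-invariant (LTI) filter. The price is a loss of up to 0.254 bit per sample. In [2] and [3] this loss is removed by vector quantization across many parallel sources. Without entropy coding, overload costs more. For oversampled sources, Ordentlich and Erez [4] report that an excess of one to two bits per sample usually makes overload rare enough.

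The question we address is: *can this scalar decoder reach the RDF for a single source, if the encoder is allowed to search?*

Searching encoders are familiar from tree coding [5] and multistep conversion [6]. Trellis coded quantization [7] recovers much of the loss, but it puts a finite-state machine in the decoder. In channel coding, signal codes [8] obtain coding gain from a linear filter alone. The exponentially accurate one-bit schemes of [9] concern a different regime, with a fixed alphabet and growing oversampling. We know of no earlier characterization of the sources for which the scalar decoder is asymptotically optimal.

We give one at high resolution, under the following assumption.

**(A)** $S$ is bounded, and is bounded away from zero on some interval.

Every nonzero piecewise continuous PSD satisfies (A). Call the source *singular* if $\langle\log S\rangle=-\infty$, and *regular* otherwise. Every oversampled bandlimited source is singular.

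For singular sources satisfying (A), we show that the rate loss tends to zero as $D\to0$, even at fixed rate (Theorem 1). Their noise-shaping filter has diverging coefficients. Competing decisions therefore send the loop to distant parts of the alphabet, and one irregular scalar alphabet behaves like a random tree code. For regular sources with bounded PSD, we show that no choice of alphabet, filter and encoder removes the loss, even with memoryless entropy coding (Theorem 2).

## II. Background on Scalar Codes and Noise Shaping

We scale the source so that $S\le1$.

A *scalar code* is a jointly stationary triple $(X,\nu,Q)$ together with an LTI filter $G$, such that:

- the dither $\nu$ is i.i.d., bounded and independent of $X$;
- $Q_t$ has finite variance and takes values in a countable set $\mathcal A\subset\mathbb R$;
- the reconstruction $Y=G(Q-\nu)$ exists in mean square.

The encoder is the conditional law of $Q$ given $(X,\nu)$. Neither the encoder nor the filter has to be causal.

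Among scalar codes with $\mathbb E(Y_0-X_0)^2\le D$, let $R_{\rm fix}(D)$ be the infimum of $\log|\mathcal A|$, and let $R_{\rm ent}(D)$ be the infimum of $H(Q_0)$. Let $R^\perp_{\rm ent}(D)$ be the infimum of $H(Q_0)$ under the further condition $\mathbb E[Y_t-X_t\mid X]=0$, which makes the error uncorrelated with the source. By data processing,

$$R\le R_{\rm ent}\le R_{\rm fix},\qquad R^\perp\le R^\perp_{\rm ent}.$$

Fix $0<\theta<1$ and put

$$S_Z=\min(S,\theta),\qquad G=\sqrt{S+S_Z}.$$

Let $b(z)$ be the minimum-phase filter with $b(0)>0$, where $z$ is the unit delay, such that $|b|^2=S_Z/(S+S_Z)$ on $\{S>0\}$ and $|b|=1$ on $\{S=0\}$. Then $\theta/2\le|b|^2\le1$ and $|Gb|^2=S_Z$. Write

$$b(z)=e^{-r}(1+\tau_1z+\tau_2z^2+\cdots),\qquad r=-\langle\log|b|\rangle .$$

Let $s$ be $X$ filtered by $1/G$ on $\{S>0\}$. Its PSD is $1-|b|^2$, and $Gs=X$. If $e$ is an independent standard white Gaussian process, then $s+be$ is standard white Gaussian, and $G(s+be)-X$ has PSD $S_Z$. This is the test channel of [2], with a slightly simpler error spectrum.

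We also need the weaker shaping filters

$$b_\mu=b^{\,1-\mu/r},\qquad 0\le\mu\le r .$$

They satisfy $|b_\mu|\le1$, $b_\mu(0)=e^{\mu-r}$ and $b_r=1$.

**Lemma 1.** *Assume (A), and let $\theta\to0$.*

1. *$R(D_\theta)\le R^\perp(D_\theta)\le r\le R(D_\theta)+o(1)$.*
2. *There is $\kappa\ge1$, depending only on $S$, such that for small $\theta$*
$$\theta\le\kappa D_\theta,\qquad \log(2/\theta)\le2\kappa r,\qquad |Gb_\mu|^2\le\theta e^{2\kappa\mu}.\tag{3}$$
3. *Each fixed Taylor coefficient of $b_\mu/b_\mu(0)$ is bounded by a polynomial in $r$, uniformly in $\mu$.*
4. *If the source is singular, there is an integer $m$, depending only on $S$, such that $\max_{k\le m}|\tau_k|\to\infty$.*

*Proof.* The function $-\log|b|-\frac12\log_+(S/\theta)$ lies between $0$ and $\frac12\log2$ and tends to zero pointwise. Together with (2), this gives the first claim.

On the interval in (A) we have $S_Z=\theta$ and $-\log|b|=\frac12\log(1/\theta)+O(1)$. This gives the first two inequalities in (3). The third follows from $|Gb_\mu|^2=S_Z|b|^{-2\mu/r}\le\theta(2/\theta)^{\mu/r}$.

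Write $\log b=-r+\sum_{k\ge1}c_kz^k$. Since $\log|b|\le0$, we have $|c_k|\le2r$, which gives the third claim.

For the last claim, put $\chi_\theta=\frac12\log\max(S,\theta)\le0$. Let $P$ be a Fejér kernel centered in the interval of (A), of degree $m$ so large that $P\le\frac12$ outside that interval. Inside the interval $\chi_\theta$ stays bounded. Singularity and monotone convergence therefore give $\langle(P-1)\chi_\theta\rangle\to+\infty$. Up to a bounded term, this is a fixed linear combination of $c_1,\dots,c_m$. Each $c_k$ is a polynomial in $\tau_1,\dots,\tau_k$, so the claim follows. ∎

## III. Realization of the Test Channel by Block Decisions

In this section and the next, the source is singular and satisfies (A). We fix $0<\varepsilon<1$ and put $\eta=\varepsilon/16$. The dither is uniform on $[-\eta,\eta]$.

Let $L\ge m$ be a block length. Let $A\ge1$ be a constant, and put $\mu_*=\log(A/\eta)$. In each block the encoder injects $L$ standard Gaussian variables $e$ through $b$. At the first $m$ positions it also injects standard Gaussian variables $e'$ through $\eta b_{\mu_*}$. These extra variables widen the search at the start of the block.

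The effect of $\xi=(e,e')$ within its own block is

$$w=e^{-r}(Te+AT'e').\tag{4}$$

Here $T$ is the $L\times L$ lower triangular Toeplitz matrix of $b/b(0)$, and $T'$ consists of the first $m$ columns of the corresponding matrix for $b_{\mu_*}/b_{\mu_*}(0)$.

Call a nonempty set $J\subset\{1,\dots,L\}$ *$k$-closed* if $t\in J$ and $t>k$ imply $t-k\in J$. Let $\mathcal J$ be the family of sets that are $k$-closed for some $k\le m$. A $k$-closed set is determined by its sizes in the residue classes modulo $k$. Hence, whatever $L$ is,

$$\#\{J\in\mathcal J:|J|=j\}\le m(j+1)^m.\tag{5}$$

Put $\Delta_J=\det\operatorname{Cov}(e^rw_J)$.

**Lemma 2.** *If $J\in\mathcal J$, then $\Delta_J\ge A^2$. If $J$ is nonempty and not in $\mathcal J$, then $\Delta_J\to\infty$ as $\theta\to0$.*

*Proof.* By the Cauchy–Binet formula, $\Delta_J$ is at least the square of any maximal minor of the rows $J$ of $[T,\ AT']$.

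If $J\in\mathcal J$, then $\min J\le m$. Take column $\min J$ from $AT'$, and the other columns indexed by $J$ from $T$. This minor is triangular and equals $A$.

Now let $J\notin\mathcal J$. By Lemma 1, every sequence $\theta\to0$ has a subsequence along which, for some $k\le m$, the coefficients $\tau_1,\dots,\tau_{k-1}$ are bounded and $|\tau_k|\to\infty$. Choose $t\in J$ with $t>k$ and $t-k\notin J$. Take the columns of $T$ indexed by $(J\setminus\{t\})\cup\{t-k\}$.

This minor is block triangular, and the indices outside $[t-k,t]$ contribute a factor 1. In the remaining block, $\tau_k$ occurs once, with cofactor $\pm1$. All other entries belong to $\{0,1,\tau_1,\dots,\tau_{k-1}\}$. The minor is therefore $\pm\tau_k+O(1)$. ∎

For $B>0$, call $v\in\mathbb R^L$ *typical* if

$$\|v_J\|^2\le(1+\varepsilon/4)|J|+B\qquad\text{for all }J\in\mathcal J.\tag{6}$$

The typical vectors form a compact set, because $\{1,\dots,L\}\in\mathcal J$.

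The next lemma is of soft-covering type (see [10]). Its codebook is a Cartesian power of one scalar alphabet, so the codewords are dependent. Lemma 2 controls this dependence.

**Lemma 3.** *Let $0<p<1$. For every sufficiently large $B$ there is $A\ge1$, with both constants independent of $L$, such that the following holds. For each $L\ge m$ and all sufficiently small $\theta$, there is a set $\mathcal A_0\subset\mathbb R$ with $|\mathcal A_0|\le e^{r+2\varepsilon}$ such that, for every typical $v$, some coupling of $\nu\sim{\rm Unif}[-\eta,\eta]^L$ and $\xi\sim\mathcal N(0,I_{L+m})$ satisfies*

$$\Pr\{v+\nu+w\in\mathcal A_0^L\}\ge1-p .$$

*Proof.* Let $\mathcal A_0$ be a Poisson process on $\mathbb R$ with intensity

$$\rho(x)=e^{r+\varepsilon}(2\pi)^{-1/2}e^{-x^2/2}.$$

It satisfies the size bound with probability tending to one.

*Truncation.* Let $f$ be the density of $w$. Let $\tilde f$ be its restriction to the set where $\|w\|_\infty\le e^{-r/2}$ and

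$$w_J^{\mathsf T}\operatorname{Cov}(w_J)^{-1}w_J\ge(1-\varepsilon/2)|J|-B\qquad\text{for all }J\in\mathcal J .\tag{7}$$

The left side of (7) is chi-square with $|J|$ degrees of freedom. By Chernoff's bound and (5), condition (7) fails with probability at most $p/8$ once $B$ is large, uniformly in $L$. By Lemma 1, the bound on $\|w\|_\infty$ fails with probability $o(1)$. Thus $\int\tilde f\ge1-p/8-o(1)$.

Let $u$ be the density of $\nu$, and define

$$\Phi(y)=\sum_{q\in\mathcal A_0^L}\frac{\tilde f(q-y)}{\prod_t\rho(q_t)},\qquad \Psi(y)=\sum_{q\in\mathcal A_0^L}\frac{u(q-y)}{\prod_t\rho(q_t)} .$$

*Second moment.* Let $y=v+\nu$ with $v$ typical. By (6) and the choice of $\eta$,

$$\|y_J\|^2\le(1+\eta)\|v_J\|^2+(\eta+\eta^2)|J|\le(1+\varepsilon/2)|J|+2B,\qquad J\in\mathcal J.\tag{8}$$

Except on a set of $\nu$ of probability $o(1)$, the coordinates of $y$ are more than $2e^{-r/2}$ apart. The coordinates of $q$ in $\Phi(y)$ then range over disjoint intervals, and hence over independent Poisson processes. So $\mathbb E\Phi(y)=\int\tilde f$.

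To compute the variance, sort the pairs $(q,q')$ by the set $J$ of positions where they agree. With $\tilde f_J$ the marginal of $\tilde f$, this gives

$$\operatorname{Var}\Phi(y)=\sum_{J\ne\emptyset}\int\frac{\tilde f_J(w_J)^2\,dw_J}{\prod_{t\in J}\rho(y_t+w_t)}\le(1+o(1))\sum_{J\ne\emptyset}\frac{\sup\tilde f_J}{\prod_{t\in J}\rho(y_t)} .\tag{9}$$

Each term of the last sum is at most $\Delta_J^{-1/2}\exp(\|y_J\|^2/2-\varepsilon|J|)$. For $J\notin\mathcal J$ this tends to zero by Lemma 2. For $J\in\mathcal J$, condition (7) supplies the further factor $\exp(B/2-(1-\varepsilon/2)|J|/2)$. By (8), such a term is at most

$$A^{-1}e^{3B/2}e^{-\varepsilon|J|/2}.$$

By (5), we can choose $A$, independently of $L$, so that these terms sum to at most $(p/8)^2$. Consequently the random function

$$F(v)=\int u(\nu)\,(1-\Phi(v+\nu))_+\,d\nu$$

satisfies $\mathbb EF(v)\le p/4+o(1)$.

*One alphabet for all $v$.* The variables $\Phi(y)$ and $\Phi(y')$ are independent unless some coordinate of $y$ is within $2e^{-r/2}$ of some coordinate of $y'$. For two independent dithers this has probability $o(1)$. Since the integrand of $F$ is bounded, $\operatorname{Var}F(v)\to0$.

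Also, $|F(v)-F(v')|\le\|u(\cdot-v)-u(\cdot-v')\|_1$ for every alphabet. Using a finite net, we find that with probability tending to one, $F(v)\le p/2$ for all typical $v$.

The measure $\sum_{a\in\mathcal A_0}\delta_a/\rho(a)$ gives each bounded interval a mass that converges in probability to its length. By monotonicity, the convergence is uniform over the subintervals of any bounded interval. Hence $\Psi\to1$ in probability, uniformly on bounded sets.

Fix an alphabet that meets the size bound and has $F(v)\le p/2$ and $\Psi(v+w)\le1+p/2$ for all typical $v$ and all $\|w\|_\infty\le1$.

*The coupling.* For each $q\in\mathcal A_0^L$, place on the pairs $(\nu,\,w=q-v-\nu)$ the measure

$$\frac{u(\nu)\,\tilde f(q-v-\nu)\,d\nu}{(1+p/2)\max\{1,\Phi(v+\nu)\}\prod_t\rho(q_t)} .$$

The sum of these measures has $\nu$-marginal at most $u$. Its $w$-marginal is at most $\tilde f(w)\Psi(v+w)/(1+p/2)\le f(w)$. Its mass is $(1-F(v))/(1+p/2)\ge1-p$.

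Complete it to a coupling by adding the normalized product of the two missing marginals. Finally, draw $\xi$ from its conditional law given $w$. ∎

## IV. Achievability for Singular Sources

It remains to deal with the blocks in which the coupling fails. Fed back through $b$, their errors could overload the alphabet and destabilize the loop. We feed each such error back through a filter $b_\mu$ weak enough to prevent this.

**Theorem 1.** *If the source satisfies (A) and is singular, then as $D\to0$*

$$R_{\rm fix}(D)-R(D)\to0\qquad\text{and}\qquad R^\perp_{\rm ent}(D)-R^\perp(D)\to0 .$$

*Any given positive rate loss is attained, for all small $D$, with a block length independent of $D$.*

*Proof.* Given $\varepsilon$, the remaining parameters are chosen in the order $p,B,A,L,\theta$.

*The reserve levels.* For each integer $j\ge0$, divide $[j,j+1]$ and $[-j-1,-j]$ into $\lceil\eta e^r/(j+1)^2\rceil$ equal parts. Let $\mathcal A_1$ be the set of endpoints. Put

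$$\mu_j=\min\{r,\ \log((j+1)^3/\eta^2)\}.$$

*The encoder.* It starts at time 1 with all filters at rest, and maintains the identity

$$Q-\nu=s+be+\eta b_{\mu_*}e'+\sum_{j\ge0}b_{\mu_j}\zeta^{(j)} .\tag{10}$$

At the start of a block, let $v\in\mathbb R^L$ be the part of the right side of (10) that is due to $s$ and to earlier blocks. If $v$ is typical, draw $\xi$ from its conditional law given this block's dither, under the coupling of Lemma 3. Otherwise, draw $\xi$ independently. The block's dither is independent of $X$ and of the earlier blocks. Given these, $\xi$ is therefore exactly standard Gaussian in both cases.

If $v+\nu+w\in\mathcal A_0^L$, output this vector, and set all $\zeta^{(j)}$ to zero in the block.

Otherwise the block *fails*, and its samples are processed in order. Let $x_t$ be the value that (10) would give $Q_t$ if all $\zeta_t^{(j)}$ were zero, and let $j=\lfloor|x_t|\rfloor$. Obtain $Q_t$ by unbiased random rounding of $x_t$ to one of its two neighbors in $\mathcal A_1$. Set

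$$\zeta^{(j)}_t=(Q_t-x_t)e^{r-\mu_j},$$

and set the other $\zeta_t^{(i)}$ to zero. This preserves (10). Moreover,

$$|\zeta^{(j)}_t|\le\frac{(j+1)^2}{\eta}\ \text{ always},\qquad |\zeta^{(j)}_t|\le\frac{\eta}{j+1}\ \text{ if }\mu_j<r .\tag{11}$$

If $\mu_j=r$, the filter is 1, so the error does not affect later samples. In successful blocks we put $x_t=Q_t$.

*Stability.* Condition on $X$. In each block reveal first $\xi$, then the dither, and then the roundings one at a time. The filter inputs in (10) are martingale differences in this order.

Consider a linear form $a^{\mathsf T}v$. Let $a_{t,j}$ be its value on the response of $b_{\mu_j}$ to a unit impulse at time $t$. Since $|b_{\mu_j}|\le1$, we have $\sum_ta_{t,j}^2\le\|a\|^2$. By Hoeffding's lemma and (11), the roundings contribute at most

$$\frac12\sum_{t,j}\frac{\eta^2a_{t,j}^2}{(j+1)^2}\le\eta^2\|a\|^2$$

to the logarithmic moment generating function. The variables $e'$ contribute at most $\eta^2\|a\|^2/2$. The terms $s$ and $be$ together contribute at most $\|a\|^2/2$, because their PSDs sum to one. Thus

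$$\mathbb E\,e^{a^{\mathsf T}v}\le e^{(1+3\eta^2)\|a\|^2/2}.\tag{12}$$

The same argument applies to $x_t-\nu_t$. Since $|Q_t-x_t|\le1$, both $x_t$ and $Q_t$ have sub-Gaussian tails with absolute constants.

Averaging (12) over a Gaussian vector $a$ supported on $J$ gives, for small $\gamma>0$,

$$\mathbb E\,e^{\gamma\|v_J\|^2/2}\le\big(1-\gamma(1+3\eta^2)\big)^{-|J|/2}.$$

Now $3\eta^2<\varepsilon/4$. By Chernoff's bound and (5), $v$ is atypical with probability at most $p$ once $B$ is large, uniformly in $L$. Every block therefore fails with probability at most $2p$.

*A stationary code.* Shift time by an integer uniformly distributed on $\{1,\dots,n\}$. Take a weak limit of the laws of $(s,\nu,Q)$ along a subsequence $n\to\infty$. Choose the subsequence so that, for each $j$, the average power of $\zeta^{(j)}$ also converges, to $\pi_j$ say. The tail bounds give tightness and convergence of moments.

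In the limit, $\nu$ is still i.i.d. and independent of $X=Gs$. The symbols $Q_t$ still lie in the closed set $\mathcal A_0\cup\mathcal A_1$.

The filter inputs in (10) are mutually orthogonal and have zero mean given $X$. Hence the limiting process $Q-\nu-s$ has zero mean given $X$, and its PSD is

$$|b|^2+\frac mL\eta^2|b_{\mu_*}|^2+\sum_j\pi_j|b_{\mu_j}|^2 .$$

Thus $Y=G(Q-\nu)$ satisfies $\mathbb E[Y_t-X_t\mid X]=0$.

*Distortion.* By (3) and (11),

$$\sum_j\pi_j\langle|Gb_{\mu_j}|^2\rangle\le\theta\,\eta^{-2-4\kappa}\sup_t\mathbb E\big[(1+|x_t|)^{4+6\kappa};\ \text{the block of }t\text{ fails}\big].$$

By the Cauchy–Schwarz inequality, this is at most $C\theta\sqrt p$, where $C$ depends only on $\varepsilon$ and $\kappa$. Therefore

$$\mathbb E(Y_0-X_0)^2\le D_\theta\Big(1+\kappa C\sqrt p+\frac{\kappa m}{L}e^{2\kappa\mu_*}\Big).$$

Choose $p$ small, then $B$ and $A$ as required above, and then $L$ large. The distortion is then at most $(1+\varepsilon/2)D_\theta$.

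*Fixed rate.* Put $n_0=\lceil r\rceil$. For small $\theta$, the number of levels in $[-n_0,n_0]$ is at most

$$e^{r+2\varepsilon}+4\eta e^r+2n_0+1\le e^{r+3\varepsilon}.$$

Replace $Q_t$ by $0$ whenever $|Q_t|>n_0$, without changing the loop. This modification has power $O(e^{-cr^2})$ for some $c>0$, which is $o(D_\theta)$ by (3). Since $G^2\le2$, the resulting code has distortion at most $(1+\varepsilon)D_\theta$ and uses at most $e^{r+3\varepsilon}$ levels.

*Entropy.* For the unmodified code, the variable $(\lceil|Q_0|\rceil-n_0)_+$ has entropy $o(1)$, by the tail bound. Each of its values leaves at most $e^{r+3\varepsilon}$ possible levels. So $H(Q_0)\le r+3\varepsilon+o(1)$.

Finally, given $D$, choose $\theta$ with $(1+\varepsilon)D_\theta=D$. By (1), $-R'(D_\theta)=1/(2\theta)\le1/(2D_\theta)$ at every water level. Hence $R(D_\theta)\le R(D)+\varepsilon/2$. Lemma 1 now shows that both $R_{\rm fix}(D)$ and $R^\perp_{\rm ent}(D)$ are at most $R(D)+4\varepsilon$ for small $D$. Since $R\le R^\perp$ and $\varepsilon$ is arbitrary, the theorem follows. ∎

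## V. Rate Loss for Regular Sources

For a regular source, we show that a nearly optimal code must have neighboring levels whose exchange is cheap at the decoder output. Exchanging them with probability $p$ saves a rate of order $p\log(1/p)$, at a cost of order $p$. This would beat the RDF.

We use the entropy form of the geometric Brascamp–Lieb inequality [11], [12]. Suppose that unit vectors $u_t$ in a Euclidean space satisfy $c\sum_tu_tu_t^{\mathsf T}=I$. Then $h(U)\le c\sum_th(u_t^{\mathsf T}U)$ for every random vector $U$ in that space with finite entropy and second moment.

**Lemma 4.** *Let $\Pi$ be an orthogonal projection on $\mathbb R^N$ whose diagonal entries all equal $\beta>0$. Let $V$ be a square-integrable vector plus independent white Gaussian noise. Then*

$$h(V)\le h(\Pi V)+(1-\beta)\sum_th(V_t)+\beta N/2,$$

*where $h(\Pi V)$ is computed in the range of $\Pi$.*

*Proof.* The case $\beta=1$ is trivial. Otherwise, apply the inequality to $(I-\Pi)V$, conditionally on $\Pi V$. Take for $u_t$ the columns of $(I-\Pi)/\sqrt{1-\beta}$, and $c=1-\beta$. This gives

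$$h(V)-h(\Pi V)\le(1-\beta)\sum_t\big[h(V_t)-\tfrac12\log(1-\beta)\big].$$

It remains to use $-(1-\beta)\log(1-\beta)\le\beta$. ∎

**Theorem 2.** *Suppose that $S\le1$ and $h_0=\frac12\langle\log S\rangle>-\infty$. There is $\delta_0>0$, depending only on $h_0$, such that*

$$\liminf_{D\to0}\,[R_{\rm ent}(D)-R^\perp(D)]\ge\delta_0 .$$

*Proof.* Put $\ell=\frac12\log(1/D)$. By (1), and by (2) with $S_Z\equiv D$, both $R(D)$ and $R^\perp(D)$ equal $\ell+h_0+o(1)$.

Consider a scalar code whose distortion is strictly less than $D$, and write

$$H(Q_0)=\ell+h_0+\delta .$$

It suffices to show that $\delta+D$ is bounded below for small $D$. We may assume that $\delta+D\le\frac14$. All constants below depend only on $h_0$.

*Step 1: reduction to a block.* Approximate $G$ in mean square by a finite impulse response filter. On a block of length $N$, replace this filter by circular convolution. This changes only a bounded number of outputs. Perturb the circulant matrix to make it invertible.

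For large $N$ we obtain vectors in $\mathbb R^N$ with

$$X=\Gamma(Q-\nu)+Z,\qquad \mathbb E\|Z\|^2\le ND .$$

Apply the inverse of the orthogonal factor in the polar decomposition of $\Gamma$ to $X$ and $Z$. We may then assume that $\Gamma$ is a symmetric circulant with eigenvalues $g_j>0$. The vector $X$ is still independent of $\nu$, and

$$\operatorname{Cov}X\preceq I,\qquad h(X)\ge N\big(h_0+\tfrac12\log2\pi e\big).$$

From now on, the index $j$ denotes coordinates in the unitary Fourier basis, and $t$ denotes time. Put $D_j=\mathbb E|Z_j|^2$. All frequency sets used below are invariant under $j\mapsto-j$. They therefore define real projections with constant diagonal.

The Gaussian bound on $h(X\mid Q,\nu)$ gives

$$H(Q\mid\nu)\ge I(X;Q\mid\nu)\ge N(\ell+h_0)=NH(Q_0)-N\delta .\tag{13}$$

In particular, $\delta\ge0$.

*Step 2: two inequalities.* Let $Q'=Q+u$ be obtained by passing $Q$ through a memoryless channel. Then $I(X;Q'\mid\nu)\le NI(Q_0;Q'_0)$.

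To bound $h(X\mid Q',\nu)$, estimate each $X_j$ by $g_j(Q'-\nu)_j$ or by zero. The second choice has mean squared error at most 1. The Gaussian and Hadamard bounds give

$$\ell+h_0\le I(Q_0;Q'_0)+\frac1{2N}\sum_j\log\frac{\min\{1,\ \mathbb E|Z_j-g_ju_j|^2\}}{D}.\tag{14}$$

Next let $V=Q+\tau W$, where $W$ is an independent standard Gaussian vector. Put $i(\tau)=I(Q_0;V_0)$. Since $NH(Q_0)-H(Q\mid\nu)$ is a relative entropy with respect to the product of the marginals, data processing and (13) give

$$h(V\mid\nu)\ge Nh(V_0)-N\delta .$$

Apply Lemma 4, given $\nu$, with $\Pi$ the projection on a set $E$ of $\beta N$ frequencies. Bound the entropy of $\Pi(V-\nu)$ by its second moments, using $(Q-\nu)_j=(X_j-Z_j)/g_j$. The result is

$$\beta\,i(\tau)\le\delta+\frac\beta2+\frac1{2N}\sum_{j\in E}\log\Big(1+\frac{2+2D_j}{g_j^2\tau^2}\Big).\tag{15}$$

*Step 3: the scale of the alphabet.* For $d>0$, put $x_j=\log(g_jd/\sqrt D)$. Since $\ell>1$ for small $D$, continuity lets us choose $d$ so that

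$$\frac1N\sum_j\min\{\ell,(x_j)_+\}=1 .\tag{16}$$

Take $u=dW$ in (14). The ratio inside the logarithm is at most $e^{2\min\{\ell,(x_j)_+\}}(1+D_j/D)$. Jensen's inequality then gives

$$i(d)\ge\ell+h_0-2.\tag{17}$$

Since $\frac12\log(3+2D_j)\le1+D_j$, inequality (15) implies, for $M\ge1$,

$$\beta\,i(Md)\le\delta+D+2\beta+\frac1N\sum_{j\in E}(\ell-x_j-\log M)_+ .\tag{18}$$

Put $a=4-h_0$, and let $D$ be so small that $\ell>2a$. Let $E_1=\{j:x_j>2a\}$, and write

$$\beta_1=\frac{|E_1|}N,\qquad m_1=\frac1N\sum_{j\in E_1}\min\{\ell,x_j\}.$$

Combining (17) with (18) for $E_1$ and $M=1$ gives $m_1\le\delta+D+a\beta_1$. Since $m_1\ge2a\beta_1$, we conclude that

$$\beta_1\le m_1\le2(\delta+D).\tag{19}$$

By (16) and (19), the set $\{j:x_j>0\}$ contains at least $N/(4a)$ frequencies. Apply (18) to this set. If $\ell\ge\log M$, we get $i(Md)\le a+2+\ell-\log M$. Hence

$$i(d)-i(Md)\ge\log M-2a .\tag{20}$$

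For every $\tau$, the quantity $i(\tau)$ differs from $H(\lfloor Q_0/\tau\rfloor)$ by at most an absolute constant. Indeed, $I(Q_0;V_0\mid\lfloor Q_0/\tau\rfloor)\le\frac12\log2$. In the other direction, the integer $\lfloor Q_0/\tau\rfloor-\lfloor V_0/\tau\rfloor$ has second moment at most 4, and so has bounded entropy.

By (20), there is therefore an integer $M$, depending only on $h_0$, such that

$$H\big(\lfloor Q_0/d\rfloor\ \big|\ \lfloor Q_0/(Md)\rfloor\big)\ge2 .$$

Let $Q_0^*$ be a conditionally independent copy of $Q_0$ given $\lfloor Q_0/(Md)\rfloor$. Then $|Q_0^*-Q_0|\le Md$. By Fano's inequality, $\Pr\{Q_0^*\ne Q_0\}\ge1/\log M$.

*Step 4: exchanging levels.* Independently for each $t$, let $Q'_t$ be such a copy of $Q_t$ with probability $p$, and let $Q'_t=Q_t$ otherwise. Then $Q'_0$ has the law of $Q_0$. Given $Q_0$, every value other than $Q_0$ has probability at most $p$. Therefore

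$$I(Q_0;Q'_0)\le H(Q_0)-\frac{p\log(1/p)}{\log M}.\tag{21}$$

The perturbation $u=Q'-Q$ satisfies

$$\mathbb E\|u\|^2\le NpM^2d^2,\qquad \big\|\mathbb E[u\mid X,\nu,Q]\big\|\le\sqrt N\,pMd .$$

Outside $E_1$ we have $g_j\le e^{2a}\sqrt D/d$. Expanding the square, and using the conditional mean of $u$ in the cross term, gives

$$\frac1{ND}\sum_{j\notin E_1}\mathbb E|Z_j-g_ju_j|^2\le\frac1{ND}\sum_{j\notin E_1}D_j+\big(2e^{2a}M+e^{4a}M^2\big)p .$$

For $j\in E_1$, the ratio in (14) is at most

$$e^{2\min\{\ell,x_j\}}\big(1+D_j/D+2\,\mathbb E|u_j|^2/d^2\big).$$

By Jensen's inequality, the last term of (14) is thus at most $m_1+\frac12\log(1+\beta_1+Cp)$, for a constant $C$. Substituting (19) and (21) in (14) yields

$$\frac{p\log(1/p)}{\log M}-\frac{Cp}2\le4(\delta+D).$$

The left side is positive for a sufficiently small constant $p$. This is the required lower bound on $\delta+D$. ∎

**Corollary 1.** *Under (A), the following statements are equivalent, with limits taken as $D\to0$:*

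1. *$\langle\log S\rangle=-\infty$;*
2. *$R_{\rm fix}(D)-R(D)\to0$;*
3. *$R_{\rm ent}(D)-R(D)\to0$;*
4. *$R^\perp_{\rm ent}(D)-R^\perp(D)\to0$.*

*Proof.* Combine Theorems 1 and 2 with $R\le R^\perp$ and $R\le R_{\rm ent}\le\min\{R_{\rm fix},R^\perp_{\rm ent}\}$. ∎

**Remark 1.**

1. Let $X$ have variance $\sigma^2$ and a flat PSD on $|\omega|\le\pi/\lambda$, so that $R(D)=\frac1{2\lambda}\log(\sigma^2/D)$. Let $D_K$ be the infimal distortion of scalar codes with $K$ levels. Then $D_K/(\sigma^2K^{-2\lambda})\to1$ as $K\to\infty$, for every fixed $\lambda>1$. For $\lambda=1$, the lower limit of this ratio exceeds 1.
2. The noise-shaping theorem of [2] assumes a finite differential entropy rate, that is, a regular source. For such a source with bounded PSD, Theorem 2 shows that no change of encoder can fully replace the vector quantizer used there.

## VI. Conclusions

For stationary Gaussian sources satisfying (A), a scalar alphabet with subtractive dither and an LTI decoder attains the RDF at high resolution exactly when the source is singular. For these sources the space-filling loss can be removed entirely at the encoder, given a suitable set of levels. Neither entropy coding nor parallel sources are needed to approach $R(D)$. With memoryless entropy coding, the error can also be made exactly uncorrelated with the source.

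The result is asymptotic in $D$, and we have not bounded the speed of convergence. Our construction uses randomly drawn levels, a randomized encoder and ideal filters. We make no claim for equally spaced levels, for codes without dither, or for causal operation.

## References

[1] M. S. Derpich, J. Østergaard and G. C. Goodwin, "The quadratic Gaussian rate-distortion function for source uncorrelated distortions," *Proc. Data Compression Conf.*, 2008.

[2] M. S. Derpich, J. Østergaard and D. E. Quevedo, "Achieving the quadratic Gaussian rate-distortion function for source uncorrelated distortions," arXiv:0801.1718, 2008.

[3] R. Zamir, Y. Kochman and U. Erez, "Achieving the Gaussian rate-distortion function by prediction," *IEEE Trans. Inf. Theory*, vol. 54, 2008; arXiv:0711.1766.

[4] O. Ordentlich and U. Erez, "Performance analysis and optimal filter design for sigma-delta modulation via duality with DPCM," arXiv:1501.01829, 2015.

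[5] J. B. Anderson and J. B. Bodie, "Tree encoding of speech," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[6] D. E. Quevedo and G. C. Goodwin, "Multistep optimal analog-to-digital conversion," *IEEE Trans. Circuits Syst. I*, vol. 52, 2005.

[7] M. W. Marcellin and T. R. Fischer, "Trellis coded quantization of memoryless and Gauss-Markov sources," *IEEE Trans. Commun.*, vol. 38, 1990.

[8] O. Shalvi, N. Sommer and M. Feder, "Signal codes," arXiv:0806.4773, 2008.

[9] P. Deift, C. S. Güntürk and F. Krahmer, "An optimal family of exponentially accurate one-bit sigma-delta quantization schemes," arXiv:1001.5079, 2010.

[10] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[11] K. Ball, "Volumes of sections of cubes and related problems," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., vol. 1376, Springer, 1989.

[12] E. A. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities," *Geom. Funct. Anal.*, vol. 19, 2009.
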